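# THE SYMMETRY BUDGET: WHEN ONE ESTIMATOR MATCHES EVERY WAY OF POOLING A HIERARCHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coefficients attached to the leaves of a hierarchy can be pooled globally, by group, not at all, or by any data-driven blend of these. We ask when one estimator does as well, for every true coefficient vector, as the best such rule for that vector. This is Robbins's compound decision problem with the symmetric group replaced by the symmetries of the design. We solve it for normal means under every transitive permutation group $\Gamma$ on $N$ coordinates. The answer is governed by one number, the symmetry budget $s=|\Gamma|^{1/N}$. For means in $[-B,B]$, the minimax regret per coordinate against the best equivariant rule is at most $(1+B)/s$ up to logarithms of that ratio, and it tends to its largest possible value as $B/s\to\infty$. All constants are universal. Vanishing regret on every bounded range is therefore possible if and only if the order of $\Gamma$ is superexponential in $N$. For $G$ groups of $m$ users the budget is of order $mG^{1/m}$. For hierarchies with bounded branching the regret stays bounded away from zero at every signal strength, however deep they grow.

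## 1 INTRODUCTION

A predictor with few labels has to decide how finely to let its coefficients vary across users. The GSRT paper (Anonymous, 2026) studies this decision for the weight placed on an auxiliary score. Its procedure selects among no transfer, a global coefficient, pooled group coefficients and a user-level gate. Its analysis reduces the comparison of global and group coefficients to a normal-means problem, in which the winner is set by the product $h^2\mathcal I$ of heterogeneity and information.

Any such menu leaves a larger question open. The true coefficients may be constant in some groups, sparse in others and bimodal in the rest, so that the best way of pooling them is on no short list. Pooling rules do share one property: they ignore the names of the groups and of the users inside a group. The natural benchmark is thus the best rule with this property, chosen with knowledge of the truth. An estimator that matches it has nothing to gain from any other choice of resolution, shrinkage strength, exchangeable hierarchical prior or pretest.

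Without a hierarchy this is the problem of Robbins (1951), and the benchmark can be matched. A hierarchy makes the benchmark stronger. A rule designed for the true vector can recognize a group from the pattern of its observations and then use what it knows about that group. Whether this advantage can be learned depends on all levels at once.

We determine when it can, for every transitive symmetry group $\Gamma$ on $N$ coordinates. Write $s=|\Gamma|^{1/N}$, and let $\mathrm{Reg}(\Gamma,B)\in[0,1]$ be the minimax regret per coordinate for unit-variance normal means in $[-B,B]$. Our main contributions are:

- **A threshold for every symmetry.** With a universal constant $C$,
$$\mathrm{Reg}(\Gamma,B)\le C\,\frac{1+B}{s}\log^6\!\Big(e+\frac{s}{1+B}\Big),\qquad \mathrm{Reg}(\Gamma,B)\ge 1-\frac{C}{\log(B/s)}\quad (B>s).$$
The compound decision problem is solvable on every bounded range exactly when $s\to\infty$ (Section 3.4).
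- **One level is enough.** Every transitive group contains a hierarchy that carries a constant fraction of its budget. Pooling across the units of one level of that hierarchy attains the upper bound, and the level is determined by $\Gamma$ and $B$ before any data are seen (Sections 3.2 and 3.3).
- **Width matters and depth alone does not.** We compute the budget of nested and crossed designs, show that bounded branching prevents vanishing regret even for weak signals, and extend the guarantee to selection under a quota (Section 4).

## 2 Related Work

**Compound decisions.** For the full symmetric group, the best equivariant rule is close to the best coordinatewise rule. Hannan & Robbins (1955) and Hannan & Huang (1972) proved this for finite parameter sets, and Greenshtein & Ritov (2009) for bounded normal means. Han & Niles-Weed (2024) and Liang & Han (2025) sharpened the comparison. The coordinatewise rule can be learned at a nearly parametric rate (Jiang & Zhang, 2009), also for vectors of fixed dimension (Saha & Guntuboyina, 2020) and by Bayesian nonparametric methods (Ignatiadis & Kankanala, 2026). Polyanskiy & Wu (2021) give lower bounds. These results have better logarithmic factors than ours in the cases they cover. They all concern freely interchangeable units of fixed dimension.

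**Other symmetries.** Partial pooling is the standard treatment of grouped coefficients (Efron & Morris, 1973; Gelman & Hill, 2007). Wu et al. (2025) build empirical Bayes methods from general probabilistic symmetries, and Yekutieli et al. (2026) use an equivariant oracle for covariance estimation. We know of no earlier result that says for which permutation groups the equivariant oracle can be matched uniformly over deterministic parameters.

**Borrowed ideas.** Bounding the error of a posterior mean by a divergence between marginals follows Jiang & Zhang (2009). We need a version that is uniform in the range of the means and prove one. Inserting a latent variable between parameter and observation in order to compare oracles appears in Han et al. (2025). Our chain-rule step follows Yang & Barron (1999), and our complexity is an exponential moment of a code length as in Campbell (1965). The lower bound rests on the phenomenon behind database alignment (Cullina et al., 2018). For trees, essentially the series that defines $\log s$ also decides standardness of split-word filtrations (Vershik, 1995; Ceillier, 2012). Babai & Pyber (1994) linked small orbit counts to large alternating composition factors, and our structural proposition uses standard tools of that subject.

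## 3 Method and Theory

### 3.1 Problem

Let $\Omega$ be a set of $N$ cells, for example users (Appendix A lists the notation). We observe
$$X=\theta+Z,\qquad Z\sim\mathcal N(0,I_N),\qquad \theta\in[-B,B]^\Omega .$$
In the normal-means approximation to the transfer problem, $\theta_i$ is the deviation of a user's coefficient from a fixed reference value, measured in standard errors. If deviations are at most $h$ and the information $\mathcal I$ is shared equally, then $B^2=h^2\mathcal I/N$.

The symmetries of the design form a group $\Gamma$ of permutations of $\Omega$. For a hierarchy, $\Gamma$ is the automorphism group of the tree. The group is transitive if it can move any cell to any other. An estimator $\delta$ has risk $R(\delta,\theta)=N^{-1}\mathbb E_\theta\|\delta(X)-\theta\|^2$, and it is equivariant if $\delta(gx)=g\delta(x)$ for all $g\in\Gamma$. Define
$$R_\Gamma(\theta)=\inf_{\delta\text{ equivariant}}R(\delta,\theta),\qquad \mathrm{Reg}(\Gamma,B)=\inf_\delta\sup_{\theta\in[-B,B]^\Omega}\big[R(\delta,\theta)-R_\Gamma(\theta)\big]. \tag{1}$$
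The first infimum is taken separately for each $\theta$. The regret is nondecreasing in $B$, and the estimators $X$ and $0$ show that it is at most $\min(1,B^2)$.

An equivariant rule has constant risk on the orbit $\Gamma\theta$, and the posterior mean under the uniform prior on that orbit is equivariant. Hence $R_\Gamma(\theta)$ is the Bayes risk of an oracle that is told the orbit. We write $\mathrm{mmse}(\theta\mid Y)=\mathbb E\|\theta-\mathbb E[\theta\mid Y]\|^2$. Logarithms are natural, and $C,c$ denote positive universal constants that may change between occurrences.

**Lemma 3.1 (Bayes form).** *(a) With $O=\Gamma\theta$,*
$$\mathrm{Reg}(\Gamma,B)=\sup_\pi\frac1N\big[\mathrm{mmse}(\theta\mid X)-\mathrm{mmse}(\theta\mid X,O)\big], \tag{2}$$
*where $\pi$ ranges over $\Gamma$-invariant priors on $[-B,B]^\Omega$. Finitely supported priors suffice, and an equivariant estimator attains $\mathrm{Reg}(\Gamma,B)$.*

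*(b) If $\Gamma'$ is a subgroup of $\Gamma$, then $\mathrm{Reg}(\Gamma,B)\le\mathrm{Reg}(\Gamma',B)$.*

*(c) For a direct product of groups acting on disjoint sets, the regret is the average of their regrets, weighted by the sizes of the sets.*

### 3.2 Pooling at One Level

We first replace the continuous parameter by a discrete symbol, with no approximation error. The symbol is unobserved and is used only in the analysis.

**Lemma 3.2 (Exact discretization).** *A scalar observation $X\sim\mathcal N(\theta,1)$ can be coupled with a symbol $K=(J,L)\in\mathbb Z^2$ so that:*

*(a) the law of $X$ given $K$ does not depend on $\theta$;*

*(b) a fixed function $T=T(K,X)$ satisfies $\mathbb E_\theta[T\mid X]=\theta$;*

*(c) $\mathbb E_\theta e^{|T-X|}\le C$, and $\mathbb E_\theta e^{(|J|-B)_++|L|}\le C$ whenever $|\theta|\le B$.*

Apply the lemma independently in each cell. If a group $V$ permutes a set $U$ of cells, call the $V$-orbit of the symbol vector $(K_i)_{i\in U}$ its *type* $\tau$. Fix $r\ge1$. We say that $V$ has *complexity at most* $q\ge1$ if some positive function $\mu$ on types satisfies
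$$\sum_t\mu(t)\le1,\qquad \mathbb E_\theta\,\mu(\tau)^{-r}\le q^r\quad\text{for all }\theta\in[-B,B]^U. \tag{3}$$
Informally, about $q$ types occur.

The wreath product $V\wr A_m$ acts on $m$ copies of $U$, called *units*. It applies an arbitrary element of $V$ inside each unit and rearranges the units by an even permutation. Its oracle can be matched once the units outnumber the types.

**Proposition 3.3 (Regret of one level).** *If $V$ has complexity at most $q$ and $m\ge3$, then for every integer $k\ge1$,*
$$\mathrm{Reg}(V\wr A_m,B)\le C\Big[k^3\,r\,(q/m)^{r/(r+1)}+e^{-k/2}\Big].$$

The size of a unit enters only through $q$. This matters because the useful level may lie arbitrarily high in the hierarchy. The next result tracks $q$ from one level to the next.

**Proposition 3.4 (Complexity of a level).** *(a) A single cell has complexity at most $q_0=C(1+B)r^2$. (b) Complexity bounds multiply under direct products on disjoint sets. (c) If $V$ has complexity at most $q$, then $V\wr A_m$ has complexity at most $\big(4e(1+q/m)\big)^m$.*

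Each level therefore does one of two things. If $q\ll m$, pooling across its units already gives small regret. Otherwise it divides the number of types per unit by about $m$, which helps the levels above.

### 3.3 The Hierarchy inside a Symmetry Group

A *tower* consists of integers $(a_j,m_j)_{j=1}^D$ with $a_j\ge1$, $m_j\ge16$ and $a_jm_j$ dividing $a_{j+1}$, together with the groups
$$V_1=\text{the trivial group on }a_1\text{ cells},\qquad W_j=V_j\wr A_{m_j},\qquad V_{j+1}=W_j^{\,a_{j+1}/(a_jm_j)} .$$
Powers act on disjoint copies, so a unit of level $j$ has $a_j$ cells. We allow $D=0$.

**Proposition 3.5 (Embedded hierarchy).** *For every transitive $\Gamma$ on $N$ cells there is a tower such that $\Gamma$ contains a copy of the permutation group $W_j^{\,N/(a_jm_j)}$ for each $j$, and*
$$\sum_{j=1}^D\frac{\log m_j}{a_j}\ \ge\ \frac{\log|\Gamma|}{N}-12\log2. \tag{4}$$

### 3.4 The Symmetry Budget

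Define the *symmetry budget* $s=s(\Gamma)=|\Gamma|^{1/N}$. The three propositions combine into the main bound (Appendix B.7).

**Theorem 3.6 (Matching the oracle).** *For every transitive $\Gamma$ and every $B>0$ there is an equivariant estimator $\delta^\star$ such that, for all $\theta\in[-B,B]^\Omega$,*
$$R(\delta^\star,\theta)\le R_\Gamma(\theta)+C\,\frac{1+B}{s}\log^6\!\Big(e+\frac{s}{1+B}\Big). \tag{5}$$

The budget acts as the number of interchangeable problems. For the symmetric group $s\asymp N$, and for fixed $B$ the regret is at least of order $(\log N/\log\log N)^2/N$ (Polyanskiy & Wu, 2021). So the power of $s$ in Eq. (5) cannot be improved in general, and some logarithmic factor is necessary. The threshold $B\asymp s$ is correct for every individual group.

**Theorem 3.7 (Converse).** *For every transitive $\Gamma$ and every $B>s$,*
$$\mathrm{Reg}(\Gamma,B)\ge1-\frac{C}{\log(B/s)}. \tag{6}$$

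The raw observations have regret at most one. Far above the budget, no estimator has appreciably smaller worst-case regret.

**Corollary 3.8 (Solvable symmetries).** *For any sequence of transitive groups $\Gamma_n$ on $N_n$ cells, $\mathrm{Reg}(\Gamma_n,B)\to0$ for every fixed $B$ if and only if $|\Gamma_n|^{1/N_n}\to\infty$.*

Sufficiency is Theorem 3.6. For necessity, pass to a subsequence with bounded budget and take $B$ large in Theorem 3.7.

## 4 Consequences

### 4.1 Nested and Crossed Designs

Consider a balanced hierarchy with branching numbers $n_1,\dots,n_d\ge2$, listed from the leaves upward, and put $\ell_j=n_1\cdots n_j$ and $\ell_0=1$. Then
$$\log s=\sum_{j=1}^d\frac{\log n_j!}{\ell_j}. \tag{7}$$
The inequalities $(n/e)^n\le n!\le n^n$ give Table 1.

Table 1: Symmetry budgets. In each row $s$ lies between $e^{-2}$ times the entry and the entry.

| Design | Budget |
|---|---|
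| $N$ unstructured users | $N$ |
| $G$ groups of $m$ users | $m\,G^{1/m}$ |
| Branching $n_1,\dots,n_d$ | $n_1\,n_2^{1/n_1}\,n_3^{1/(n_1n_2)}\cdots$ |
| $n$ users crossed with $m$ items | $n^{1/m}\,m^{1/n}$ |

For the global, group and user levels of the transfer problem, one estimator asymptotically matches every equivariant pooling rule when
$$1+h^2\mathcal I/N\ \ll\ m^2G^{2/m},$$
and none comes close when $h^2\mathcal I/N\gg m^2G^{2/m}$. Groups of unequal sizes are covered by Lemma 3.1(c), since the symmetry group is then a direct product with one transitive factor for each size. In a crossed design the budget diverges only if one dimension is superexponential in the other.

### 4.2 Deep Hierarchies

Theorem 3.7 concerns strong signals. Applied to group averages, it also reaches weak ones.

**Corollary 4.1 (Bounded branching).** *For a balanced hierarchy with all branching numbers at most $m$ and with $B^2N\ge Cm^2$,*
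$$\mathrm{Reg}(\Gamma,B)\ge c\min(1,B^2/m^3).$$

At fixed $B$, users arranged in $N/2$ interchangeable pairs have regret tending to zero. The same users arranged in a complete binary tree do not, however small $B$ is.

### 4.3 Selection under a Quota

A selection rule chooses $n$ cells, possibly at random, and its value is the expected mean of $\theta$ over those cells. It is equivariant if relabelling the data by $g\in\Gamma$ relabels the law of the chosen set.

**Corollary 4.2 (Every quota).** *Let $\delta^\star$ be an equivariant estimator attaining $\mathrm{Reg}(\Gamma,B)$. Choose its $n$ largest coordinates, breaking ties uniformly. For every $n$ and every $\theta\in[-B,B]^\Omega$, no equivariant selection rule exceeds the value of this one by more than $\sqrt{2(N/n)\,\mathrm{Reg}(\Gamma,B)}$.*

## 5 Conclusion

The best way of pooling can be learned when the symmetry budget $|\Gamma|^{1/N}$ is large compared with $1+B$, and it cannot be learned when the budget is small compared with $B$. This holds for every transitive design with the same constants. The results assume Gaussian noise of known, equal variance, and the benchmark excludes rules that use side features to break the symmetry. The estimator is obtained from a minimax theorem, and we give no efficient algorithm for it. The constants and logarithmic powers are not optimized. An efficient construction, and a version for Bernoulli labels that avoids the normal approximation, remain open.

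## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

There are no experiments. Beyond textbook facts, the proofs use four published results, each stated where it is applied: Fan's minimax theorem, the Praeger–Saxl bound, Scott's lemma and the I-MMSE identity.

## A NOTATION

Table 2: Notation used in Section 3.

| Symbol | Meaning |
|---|---|
| $\Omega,N,B$ | cells, their number, bound on the means |
| $\Gamma,s,O$ | symmetry group, its budget, orbit of $\theta$ |
| $R_\Gamma,\mathrm{Reg}$ | oracle risk and minimax regret, Eq. (1) |
| $K,T,\tau$ | symbol, unbiased statistic, type |
| $q,r$ | complexity bound and its order, Eq. (3) |
| $a_j,m_j,V_j,W_j$ | unit size, number of units and groups of a tower |
| $H,I$ | Shannon entropy and mutual information |

## B PROOFS AND DERIVATIONS

### B.1 Proof of Lemma 3.1 (Bayes Form)

*Proof of (a).* Under an invariant prior, $\theta$ is uniform on $O$ given $O$. Hence $\int R_\Gamma\,d\pi=N^{-1}\mathrm{mmse}(\theta\mid X,O)$, which gives "$\ge$" in Eq. (2).

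Fan's theorem (Fan, 1953) states that $\min_x\sup_yf=\sup_y\min_xf$ when $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $f$ is convex and lower semicontinuous in $x$ and concave in $y$. Projection onto the cube does not increase risk, so we may restrict to estimators with values in the cube. These form a convex, weakly compact subset of $L^2$ of the standard Gaussian measure. On this set $R(\cdot,\theta)$ is convex and norm-continuous, hence weakly lower semicontinuous.

Apply Fan's theorem to $\int[R(\delta,\theta)-R_\Gamma(\theta)]\,d\pi$ over finitely supported $\pi$. Averaging $\pi$ over $\Gamma$ preserves $\int R_\Gamma\,d\pi$ and, by concavity, does not decrease the Bayes risk. This proves "$\le$". Replacing a minimax estimator $\delta$ by the average of $g^{-1}\delta(gx)$ over $g$ makes it equivariant, and by convexity it stays minimax.

*Proof of (b) and (c).* A subgroup has more equivariant rules, so $R_{\Gamma'}\le R_\Gamma$. For a direct product, the uniform law on an orbit is a product measure, so the oracle's squared errors add. Running a minimax estimator on each part gives one inequality in (c), and product priors in Eq. (2) give the other. □

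### B.2 Proof of Lemma 3.2 (Exact Discretization)

Put $J=\lfloor X+\frac12\rfloor$, $y=X-J$ and $\eta=\theta-J$, so that $|y|\le\frac12$. Given $X$, let $L$ be $\operatorname{sgn}\eta$ times a Poisson variable with mean $|\eta|+y\eta$.

Let $\varphi$ be the standard normal density. Since $\varphi(y-\eta)=\varphi(y)e^{y\eta-\eta^2/2}$, the joint density of $(J,L,y)$ is
$$\Big[\varphi(y)(1+y\operatorname{sgn}L)^{|L|}\Big]\cdot\Big[e^{-\eta^2/2-|\eta|}\,\frac{|\eta|^{|L|}}{|L|!}\,\mathbf 1\{L\eta\ge0\}\Big],$$
with $0^0=1$. The first factor is free of $\theta$ and the second is free of $y$, which proves (a).

For (b), take $T=J+L/(1+y\operatorname{sgn}L)$. Its conditional mean is $J+\eta=\theta$.

For (c), we have $|T-X|\le\frac12+2|L|$ and $(|J|-B)_+\le|Z|+\frac12$. The Poisson mean is at most $\frac32(|Z|+\frac12)$. By the Poisson moment generating function, both expectations are at most $\mathbb Ee^{C(|Z|+1)}$. □

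### B.3 Information Controls Squared Error

**Lemma B.1.** *Let $\vartheta$ be a bounded real random variable, $O$ a discrete random variable, and $X=\vartheta+Z$ with $Z\sim\mathcal N(0,1)$ independent of $(\vartheta,O)$. For every integer $k\ge1$,*
$$\mathrm{mmse}(\vartheta\mid X)-\mathrm{mmse}(\vartheta\mid X,O)\le C\big[k^3I(O;X)+e^{-k/2}\big].$$
*The constant does not depend on the bound on $\vartheta$.*

*Proof.* The left side equals $\mathbb E\Delta^2$, where $\Delta=\mathbb E[Z\mid X,O]-\mathbb E[Z\mid X]$.

*Step 1 (a derivative from nearby values).* Put $\beta=k^{-1/2}$. Bernstein's inequality gives $|P'(0)|\le(k/\beta)\max_{[-\beta,\beta]}|P|$ for polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, some signed measure $\kappa$ on $[-\beta,\beta]$ with total variation at most $k^{3/2}$ satisfies $\int P\,d\kappa=P'(0)$ for all such $P$.

Let $\rho(t)=t-\int e^{zt}\,d\kappa(z)$. Taylor's theorem and $(e|t|)^{k+1}/(k+1)!\le e^{e|t|}$ give
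$$|\rho(t)|\le k^{3/2}\frac{|t|^{k+1}}{(k+1)!}e^{|t|}\le k^{3/2}e^{-k}e^{(e+1)|t|}.$$
Hence $\mathbb E\rho(Z)^2\le Ce^{-k}$.

Let $f_O$ be the density of $X$ given $O$, and let $f$ be its marginal density. Put
$$A_z=\frac{f_O(X-z)}{f_O(X)}=\mathbb E[e^{zZ-z^2/2}\mid X,O],\qquad \bar A_z=\frac{f(X-z)}{f(X)}=\mathbb E[e^{zZ-z^2/2}\mid X].$$
Then $\Delta$ equals $\int e^{z^2/2}(A_z-\bar A_z)\,d\kappa(z)$ plus a term whose second moment is at most $\mathbb E\rho(Z)^2$.

*Step 2 (a good event).* Let $\mathcal E$ be the event that both $\mathbb E[e^{\beta|Z|}\mid X,O]$ and $\mathbb E[e^{\beta|Z|}\mid X]$ are at most $e^2$. Markov's inequality for $k$th powers and Jensen's inequality give
$$P(\mathcal E^c)\le2e^{-2k}\,\mathbb Ee^{\sqrt k|Z|}\le4e^{-3k/2}.$$
Since $\mathbb E\Delta^4\le C$, the Cauchy–Schwarz inequality yields $\mathbb E[\Delta^2\mathbf 1_{\mathcal E^c}]\le Ce^{-3k/4}$.

*Step 3 (Hellinger distance).* With $d=\sqrt{f_O}-\sqrt f$,
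$$\sqrt{f_O(X)}\,\big(\sqrt{A_z}-\sqrt{\bar A_z}\big)=d(X-z)-\sqrt{\bar A_z}\,d(X).$$
On $\mathcal E$ we have $A_z,\bar A_z\le e^2$ for $|z|\le\beta$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}(A_z-\bar A_z)^2\big]\le C\,\mathbb E\!\int d(x)^2\,dx\le C\,I(O;X),$$
because squared Hellinger distance is at most Kullback–Leibler divergence. Minkowski's inequality with respect to $|\kappa|$ multiplies this bound by at most $Ck^3$. Adding the three contributions proves the lemma. □

### B.4 Proof of Proposition 3.3 (Regret of One Level)

Write $W=V\wr A_m$, $p=1/(r+1)$ and $\varepsilon=r(q/m)^{1-p}$. Fix a finitely supported $W$-invariant prior and let $O=W\theta$. Let $X_u$, $K_u$ and $\tau_u$ be the observations, symbols and $V$-type of unit $u$, and let $S_t=\#\{u:\tau_u=t\}$. Given $O$, the law of $K$ is $W$-invariant. The symbols have finite entropy by Lemma 3.2(c).

*Step 1 (entropy of the counts).* A nonnegative integer variable with mean $\lambda$ has entropy at most the geometric entropy
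$$\psi(\lambda)=\log(1+\lambda)+\lambda\log(1+1/\lambda),$$
and $\psi$ is concave. The inequality $\log(1+x)\le x^\alpha/\alpha$ for $0<\alpha\le1$ gives $\psi(\lambda)\le\lambda^p/p+\lambda^p/(1-p)\le4r\lambda^p$.

All the $\tau_u$ have the same law $\nu$, since $A_m$ is transitive. As $rp=1-p$, Hölder's inequality and Eq. (3) give
$$\sum_t\nu_t^p\le\Big(\sum_t\nu_t\,\mu(t)^{-r}\Big)^p\Big(\sum_t\mu(t)\Big)^{1-p}\le q^{1-p}.$$
Since $\mathbb ES_t=m\nu_t$ and $m\varepsilon\ge1$,
$$\Psi:=\log2+\sum_t\psi(\mathbb ES_t)\le5m\varepsilon. \tag{8}$$

*Step 2 (the data say little about the orbit).* Given $O$ and the orbit $WK$, the vector $K$ is uniform on $WK$. The counts $(S_t)$ determine $WK$ up to two possibilities, because $A_m$ has index two in the symmetric group. By the chain rule and Lemma 3.2(a),
$$\sum_uI(O;X_u\mid X_{<u})=I(O;X)\le I(O;K)=I(O;WK)\le\log2+\sum_tH(S_t)\le\Psi. \tag{9}$$

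*Step 3 (the symbols are nearly independent given the orbit).* Given $O$ and $\tau=(\tau_1,\dots,\tau_m)$, the $K_u$ are independent and uniform on their types. Hence
$$\sum_uH(K_u\mid O)-H(K\mid O)=\sum_uH(\tau_u\mid O)-H(\tau\mid O).$$
Condition on $O=o$, and let $\lambda_t$ be the conditional mean of $S_t$. Then $\sum_uH(\tau_u)=m\log m-\sum_t\lambda_t\log\lambda_t$. Given its $A_m$-orbit, $\tau$ is uniform on at least $m!/(2\prod_tS_t!)$ points. Using $\log m!\ge m\log m-m$, we obtain
$$\sum_uH(\tau_u)-H(\tau)\le\log2+\sum_t\big[\mathbb E\log S_t!-\lambda_t\log\lambda_t+\lambda_t\big].$$

The law of $S_t$ is the same for every $\theta\in o$, and it is that of a sum of independent Bernoulli variables. Such a sum is below the Poisson variable of the same mean in convex order, and $n\mapsto\log n!$ is convex. The bracket is therefore at most the entropy of $\mathrm{Poisson}(\lambda_t)$, which is at most $\psi(\lambda_t)$. Averaging over $o$ and using concavity of $\psi$,
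$$\sum_uH(K_u\mid O)-H(K\mid O)\le\Psi.$$

*Step 4 (other units add little).* By Lemma 3.2(a), $X$ is obtained from $K$ through a memoryless channel. So $I(K;X\mid O)\le\sum_uI(K_u;X_u\mid O)$. Subadditivity of entropy and Step 3 now give
$$\sum_uI(K_u;X\mid X_u,O)\le\sum_uH(K_u\mid X_u,O)-H(K\mid X,O)\le\sum_uH(K_u\mid O)-H(K\mid O)\le\Psi. \tag{10}$$

*Step 5 (squared error).* Let $i$ be a cell of unit $u$. Conditioning reduces mean squared error, so
$$\begin{aligned}\mathrm{mmse}(\theta_i\mid X)-\mathrm{mmse}(\theta_i\mid X,O)\le{}&\big[\mathrm{mmse}(\theta_i\mid X_{\le u})-\mathrm{mmse}(\theta_i\mid X_{\le u},O)\big]\\&+\big[\mathrm{mmse}(\theta_i\mid X_u,O)-\mathrm{mmse}(\theta_i\mid X,O)\big].\end{aligned}$$

For the first bracket, let $X'$ be $X_{\le u}$ with coordinate $i$ removed. The noise $Z_i$ is independent of $(\theta_i,O,X')$, so Lemma B.1 applies conditionally on $X'$. The chain rule gives $I(O;X_i\mid X')\le I(O;X_u\mid X_{<u})$. The first bracket is thus at most
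$$C\big[k^3I(O;X_u\mid X_{<u})+e^{-k/2}\big].$$

By Lemma 3.2(b), the second bracket equals $\mathbb E\big(\mathbb E[Y\mid X,O]-\mathbb E[Y\mid X_u,O]\big)^2$, where $Y=T_i-X_i$ is a function of $(K_u,X_u)$. Clip $Y$ to $[-k,k]$. By Lemma 3.2(c), the remainder has second moment at most $Ce^{-k}$. For the clipped part, apply Pinsker's inequality to the laws of $K_u$ given $(X,O)$ and given $(X_u,O)$. The second bracket is then at most
$$C\big[k^2I(K_u;X\mid X_u,O)+e^{-k}\big].$$

All units have the same size. Averaging over cells and using Eqs. (8)–(10) bounds the Bayes regret per cell by $C(k^3\varepsilon+e^{-k/2})$. Lemma 3.1(a) completes the proof. □

### B.5 Proof of Proposition 3.4 (Complexity of a Level)

*Proof of (a) and (b).* Take $\mu(J,L)$ proportional to $\exp\{-((|J|-B)_++|L|)/r\}$. The normalizing sum is at most $(2B+2r+3)(2r+1)$, and Lemma 3.2(c) gives Eq. (3). For a direct product, multiply the functions $\mu$ and use independence under fixed $\theta$.

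*Proof of (c).* Put $w_t=\min(1,q\mu(t))$. Then $\sum_tw_t\le q$ and $\mathbb E_\theta w_\tau^{-r}\le2$. Let $M$ be the sum of $w_{t_1}\cdots w_{t_m}$ over all multisets of $m$ types.

For $0<z<1$ we have $1-zw_t\ge(1-z)^{w_t}$, so
$$M\le z^{-m}\prod_t(1-zw_t)^{-1}\le z^{-m}(1-z)^{-q}.$$
The choice $z=m/(m+q)$ gives $M\le(e(1+q/m))^m$.

Each multiset corresponds to at most two types of $V\wr A_m$. Give each of them the weight $\mu'=w_{t_1}\cdots w_{t_m}/(2M)$. These weights sum to at most one. The units are independent under fixed $\theta$, so
$$\big(\mathbb E_\theta\,\mu'^{-r}\big)^{1/r}\le2M\cdot2^{m/r}\le\big(4e(1+q/m)\big)^m.\qquad\square$$

### B.6 Proof of Proposition 3.5 (Embedded Hierarchy)

We use two published results.

- (Praeger & Saxl, 1980.) A primitive permutation group of degree $n$ that does not contain $A_n$ has order less than $4^n$.
- (Scott, 1980.) Suppose a subgroup of a finite direct product of nonabelian finite simple groups projects onto every factor. Then the factors can be partitioned into classes so that the subgroup is the direct product of one full diagonal subgroup for each class.

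*Step 1 (levels).* Take a maximal chain of $\Gamma$-invariant partitions $\mathcal P_0,\dots,\mathcal P_d$, running from the singletons to $\{\Omega\}$. The blocks of $\mathcal P_j$ have a common size $\ell_j\ge2^j$, and each has $n_j=\ell_j/\ell_{j-1}$ children in $\mathcal P_{j-1}$. Let $\Gamma_j$ be the kernel of the action on $\mathcal P_j$, and put $Q_j=\Gamma_j/\Gamma_{j-1}$. Then $|\Gamma|=\prod_j|Q_j|$, and $Q_j$ embeds in the product of the symmetric groups on the children of the blocks of $\mathcal P_j$.

By maximality, the stabilizer of a block acts primitively on its children. The projection of $Q_j$ to that block is a normal subgroup of this primitive group. The projections to different blocks are conjugate.

Suppose $n_j<16$, or the projections do not contain $A_{n_j}$. Then each projection has order at most $16^{n_j}$. For $n_j\ge16$ this follows from the Praeger–Saxl bound, since a normal subgroup of the alternating or symmetric group that does not contain $A_{n_j}$ is trivial. In these cases
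$$N^{-1}\log|Q_j|\le(\log16)/\ell_{j-1}. \tag{11}$$

Otherwise the commutator subgroup $Q_j'$ projects onto $A_{n_j}$ in every block. By Scott's lemma it is a product of diagonal copies of $A_{n_j}$, one for each class of blocks. Call the union of the blocks in a class a *family*. Conjugation by $\Gamma$ permutes the diagonal factors, since they are the minimal normal subgroups of $Q_j'$. The families therefore form a $\Gamma$-invariant partition and have equal sizes.

Every automorphism of $A_{n_j}$ is a conjugation by a permutation, because $n_j\ge16$. So the children of each block can be labelled $1,\dots,n_j$ in such a way that a diagonal factor acts identically on the labels throughout its class. Call the union of the children with a given label in a family a *unit*. Each family has $n_j$ units, of a common size $a_j\ge\ell_{j-1}$.

The group $Q_j$ normalizes each diagonal factor, and only the identity centralizes all of them. It therefore embeds in the product of their automorphism groups. This gives $|Q_j|\le(n_j!)^{N/(a_jn_j)}$, and so
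$$N^{-1}\log|Q_j|\le(\log n_j)/a_j. \tag{12}$$

Call such a level *wide* if $n_j\ge16a_j^2$. The function $\phi(a)=\log(16a^2)/a$ decreases on $[1,\infty)$. By Eqs. (11) and (12), every level that is not wide contributes at most $\phi(2^{j-1})$ to $N^{-1}\log|\Gamma|$. Since $\sum_{j\ge0}\phi(2^j)=12\log2$,
$$\sum_{j\text{ wide}}\frac{\log n_j}{a_j}\ge\frac{\log|\Gamma|}N-12\log2. \tag{13}$$

*Step 2 (moving units rigidly).* Fix a wide level and one of its families $F$, and write $n=n_j$ and $a=a_j$. We claim that $F$ can be identified with $[n]\times[a]$, unit by unit, so that for every $\sigma\in A_n$ the group $\Gamma$ contains the map $(u,x)\mapsto(\sigma u,x)$ extended by the identity outside $F$.

By Bertrand's postulate there is an odd prime $p$ with $a<p\le3a$, so $2p-1\le n$. Let $\sigma$ be a $p$-cycle on the units of $F$. By Step 1, some $g_0\in\Gamma$ induces $\sigma$ and maps every unit outside the cycle to itself. Choose $t$ with $t\equiv0\pmod{a!}$ and $t\equiv1\pmod p$, and put $g=g_0^t$. Then $g$ induces $\sigma$, fixes every cell outside those $p$ units, and satisfies $g^p=1$. Call $g$ a *clean lift* of $\sigma$.

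Take clean lifts of two $p$-cycles that share exactly one unit. Transport a labelling of that unit by $[a]$ along both cycles. Both lifts then act on the first coordinate only. Their commutator $\gamma$ therefore has order three, permutes three units cyclically, and fixes all other cells. Number the units so that this cycle is $(1\,2\,3)$.

For each $v\ge4$, take a clean lift $g_v$ of a $p$-cycle that sends unit $1$ to unit $v$ and avoids units $2$ and $3$. Put $\gamma_v=g_v\gamma g_v^{-1}$ and $\gamma_1=\gamma$. Each $\gamma_v$ has order three, induces $(v\,2\,3)$, fixes all cells outside those three units, and agrees with $\gamma$ on unit $2$.

Now label unit $2$ by $[a]$. Transport the labels to unit $3$ by $\gamma$ and to each other unit $v$ by $\gamma_v^{-1}$. Every $\gamma_v$ then acts on the first coordinate only. The cycles $(v\,2\,3)$ generate $A_n$, which proves the claim. Write $A_F$ for this subgroup of $\Gamma$.

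*Step 3 (wide levels are nested).* Let $i<j$ be wide levels, and let $F'$ be a family of level $i$. Since $a_i\le n_i\le\ell_{j-1}\le a_j$,
$$|F'|=a_in_i\le a_j^2<n_j-1.$$
Suppose $x,y\in F'$ lie in different units of level $j$, and let $F$ be the level-$j$ family of $x$. The stabilizer of $y$ in $A_F$ maps $F'$ to itself, because the families of level $i$ form an invariant partition. But the orbit of $x$ under this stabilizer has at least $n_j-1$ cells, a contradiction. Each family of level $i$ thus lies inside one unit of level $j$.

*Step 4 (the tower).* Renumber the wide levels as $1,\dots,D$, and write $m_j$ for their numbers of units. By Step 3, $a_jm_j$ divides $a_{j+1}$. We show by induction that, for each family $F$ of level $j$, the group $\Gamma$ contains a copy of $W_j$ that acts on $F$ and fixes all other cells.

For $j=1$ this copy is $A_F$. For a family $F$ of level $j+1$, its first unit is a disjoint union of families of level $j$, and so carries a copy of $V_{j+1}$. This copy and $A_F$ generate $V_{j+1}\wr A_{m_{j+1}}$.

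The copies on different families have disjoint supports, so $\Gamma$ contains their direct product. Eq. (13) is Eq. (4). □

### B.7 Proof of Theorem 3.6 (Matching the Oracle)

By Lemma 3.1(a) it suffices to bound $\mathrm{Reg}(\Gamma,B)$. Put $\xi=s/(1+B)$. The regret is at most one, so we may assume that $\xi$ exceeds a large universal constant. Set $r=\log\xi$, and take the tower of Proposition 3.5. By Eq. (4), $D\ge1$.

*Step 1 (telescoping).* By Proposition 3.4, $V_j$ has complexity at most $q_j=e^{a_jy_j}$, where
$$y_1=\log q_0,\qquad y_{j+1}=\frac1{a_j}\log\big(4e(1+q_j/m_j)\big)\quad(1\le j\le D).$$
With $\Lambda_j=\log\big(4e(1+m_j/q_j)\big)$, the recursion reads
$$y_{j+1}=y_j-\frac{\log m_j}{a_j}+\frac{\Lambda_j}{a_j}.$$
Sum over $j$, and use $y_{D+1}\ge0$ and Eq. (4). This gives
$$\log(s/q_0)-12\log2\le\sum_{j=1}^D\frac{\Lambda_j}{a_j}. \tag{14}$$

*Step 2 (choosing the level).* Let $\Lambda=\max_j\Lambda_j$. For $j\ge2$ we have $a_j\ge16^{j-2}m_1$, so the right side of Eq. (14) is at most $\Lambda_1+2\Lambda/m_1$.

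If $m_1\ge\Lambda$, this is at most $\Lambda+2$. Otherwise $\Lambda>m_1\ge16$, and since $q_1\ge1$ it is at most $\log(4e(1+\Lambda))+\Lambda/8\le\Lambda$.

In both cases some level $j$ satisfies $1+m_j/q_j\ge cs/q_0\ge c\,\xi/r^2$. As $\xi$ is large, this implies $q_j/m_j\le Cr^2/\xi$.

*Step 3 (regret).* By Lemma 3.1(b) and (c), $\mathrm{Reg}(\Gamma,B)\le\mathrm{Reg}(W_j,B)$. Since $\xi^{1/(r+1)}\le e$,
$$r\,(q_j/m_j)^{r/(r+1)}\le Cr^3/\xi.$$
Proposition 3.3 with $k=\lceil2\log\xi\rceil$ gives $\mathrm{Reg}(\Gamma,B)\le C(\log\xi)^6/\xi$. □

### B.8 Proof of Theorem 3.7 (Converse)

For a bounded random vector $\vartheta$ independent of $Z$, put $X_b=b\vartheta+Z$. The I-MMSE identity (Guo et al., 2005) states that
$$I(\vartheta;X_B)=\int_0^B\mathrm{mmse}(b\vartheta\mid X_b)\,\frac{db}b .$$
Let $\vartheta$ be uniform on $[-1,1]^\Omega$ and let $O=\Gamma\vartheta$. Apply the identity with and without conditioning on $O$, and subtract. By Eq. (2),
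$$I(\vartheta;X_B)-I(\vartheta;X_B\mid O)\le N\int_0^B\mathrm{Reg}(\Gamma,b)\,\frac{db}b .$$

The differential entropy of $X_B$ is at least that of $B\vartheta$. Hence
$$I(\vartheta;X_B)\ge N\log\frac{2B}{\sqrt{2\pi e}}\ge N(\log B-1).$$
Given $O$, the vector $\vartheta$ takes at most $|\Gamma|$ values, so $I(\vartheta;X_B\mid O)\le N\log s$. Therefore
$$\int_0^B\mathrm{Reg}(\Gamma,b)\,\frac{db}b\ge\log(B/s)-1. \tag{15}$$

Using $\mathrm{Reg}(\Gamma,b)\le b^2$ on $[0,1]$ and Theorem 3.6 on $[1,s]$,
$$\int_0^s\mathrm{Reg}(\Gamma,b)\,\frac{db}b\le\frac12+C\int_0^1\log^6(e+1/x)\,dx\le C.$$
By monotonicity, the remaining part of the integral in Eq. (15) is at most $\mathrm{Reg}(\Gamma,B)\log(B/s)$. Rearranging gives Eq. (6). □

### B.9 Proof of Corollary 4.1 (Bounded Branching)

Fix a level whose blocks have $\ell$ cells. Let $\bar\Gamma$ be the group induced on these blocks, which is the automorphism group of the tree above them.

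Consider priors under which $\theta$ equals $\eta_b/\sqrt\ell$ throughout each block $b$, where $\eta$ has a $\bar\Gamma$-invariant law and $|\eta_b|\le B\sqrt\ell$. The block sums of $X$, divided by $\sqrt\ell$, are sufficient and have law $\mathcal N(\eta,I)$. Orbits of $\theta$ correspond to orbits of $\eta$, and the total squared errors of the posterior means agree. Eq. (2) gives
$$\mathrm{Reg}(\Gamma,B)\ge\ell^{-1}\,\mathrm{Reg}(\bar\Gamma,B\sqrt\ell).$$

For any hierarchy with branching at most $m$, we have $n_j!\le m^{n_j-1}$ and $(n_j-1)/\ell_j=1/\ell_{j-1}-1/\ell_j$. The resulting bound on Eq. (7) telescopes, so $s(\bar\Gamma)\le m$. By Theorem 3.7 there is a universal $C_1$ such that $\mathrm{Reg}(\bar\Gamma,B\sqrt\ell)\ge\frac12$ whenever $B^2\ell\ge C_1m^2$.

If $B^2N\ge C_1m^2$, some level satisfies this condition. The lowest such level has $\ell\le\max(1,C_1m^3/B^2)$, which proves the bound. □

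### B.10 Proof of Corollary 4.2 (Every Quota)

Fix $\theta$, put the uniform prior on its orbit, and let $\delta_\theta$ be the posterior mean. Since $\delta^\star$ is equivariant, its Bayes risk is $R(\delta^\star,\theta)$. By orthogonality,
$$\mathbb E\|\delta^\star-\delta_\theta\|^2\le N\,\mathrm{Reg}(\Gamma,B).$$

An equivariant selection rule with indicator vector $v$ has constant value on the orbit, equal to $\mathbb E\langle v,\delta_\theta\rangle/n$. Let $v^\star$ indicate the $n$ largest coordinates of $\delta^\star$. This rule is equivariant, and $\langle v-v^\star,\delta^\star\rangle\le0$. Therefore
$$\langle v-v^\star,\delta_\theta\rangle\le\langle v-v^\star,\delta_\theta-\delta^\star\rangle\le\sqrt{2n}\,\|\delta_\theta-\delta^\star\|.$$
Take expectations, apply Jensen's inequality, and divide by $n$. □
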